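# Long-horizon forecasting under a symplectic prior: How far Hamiltonian structure extends prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Symplectic structure is built into learned dynamical models to improve their long rollouts, but its statistical value for this task has remained unknown. We determine the optimal error of a $t$-step forecast along a quasi-periodic orbit, for every $t$, when a sufficiently smooth map is learned from $n$ noisy and possibly dependent transitions. With smoothness $s$ and $d$ degrees of freedom, the prior leaves the rate unchanged until $t=n^{d/(2s+d)}$ and then extends the prediction horizon from $n^{s/(4s+2d)}$ to $n^{(s-d)/(2s+d)}$.

## 1 Introduction

Hamiltonian neural networks, symplectic networks and recent world models all restrict the learned dynamics so that they preserve the symplectic form (Greydanus et al., 2019; Jin et al., 2020; Yalovetzky et al., 2026). The usual justification comes from numerical analysis. On regular orbits, the error of a symplectic integrator grows linearly in time, while that of a generic one grows quadratically (Hairer et al., 2006). This compares particular approximations of a known system. It does not tell us how far one can forecast from a given amount of noisy data, or whether a better method could go equally far without the prior. The empirical evidence is mixed (Botev et al., 2021).

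We answer both questions. The learner observes $n$ transitions $Y_i=f(X_i)+W_i$ of an unknown $C^s$ map in dimension $2d$, and must predict the iterate $f^t(x)$ of a given point. The prior is the differential constraint

$$
Df^\top J\,Df=J,\qquad J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}. \tag{1.1}
$$

> **Theorem (Informal).** Let $s\ge 20(d+1)$, and let $x$ lie on a nondegenerate invariant torus with a typical frequency. Put $t_*=n^{d/(2s+d)}$. Until it reaches order one, the optimal forecast error has the following order.
>
> | | $t\le t_*$ | $t\ge t_*$ | prediction horizon |
> |---|---|---|---|
> | without (1.1) | $t^2(nt)^{-s/(2s+2d)}$ | $t^2\,n^{-s/(2s+d)}$ | $n^{s/(4s+2d)}$ |
> | with (1.1) | $t^2(nt)^{-s/(2s+2d)}$ | $t\,n^{-(s-d)/(2s+d)}$ | $n^{(s-d)/(2s+d)}$ |

For very smooth systems the prior therefore nearly squares the horizon, from about $n^{1/4}$ to about $n^{1/2}$. When $d\ge2$, knowing only that the map preserves volume gives no improvement in the rate.

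Sections 2 and 3 describe the dynamics and the statistical problem. Section 4 reduces a long forecast to the estimation of three linear functionals, and Section 5 derives matching upper and lower bounds. Section 6 discusses earlier work and Section 7 concludes. Complete proofs are in the appendix.

## 2 Problem set-up

### 2.1 Phase space and classes of maps

Let $\Omega=[0,1]^{2d}$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\|\cdot\|_j$ for the largest supremum norm of a partial derivative of order at most $j$. For a fixed $B\ge2$, define

$$
\mathcal F=\{f:\Omega\to\mathbb R^{2d}:\ \|f\|_s\le B\}.
$$

Let $\mathcal F_{\rm sym}\subset\mathcal F_{\rm vol}\subset\mathcal F$ be the subclasses given by (1.1) and by $\det Df=1$, respectively. To define $f^t(x)$ for every $f$, we project each iterate onto $\Omega$.

**Assumption 1.** The smoothness $s$ is an integer with $s\ge20(d+1)$.

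We also fix $\ell=d+1$ and $p=4d+7$. Given the sample size $n$ and the horizon $t\ge1$, set

$$
t_*=n^{\frac d{2s+d}},\qquad m=\min\{t,t_*\},\qquad h=(nm)^{-\frac1{2s+2d}}.
$$

The length $h$ will be the resolution at which the data are used. Direct calculation gives

$$
m=\min\{t,h^{-d}\},\qquad n^{-1/2}=\sqrt m\,h^{s+d},\qquad n^{-\frac1{2s+d}}\le h\le n^{-\frac1{2s+2d}}. \tag{2.1}
$$

### 2.2 Quasi-periodic orbits

For $k\in\mathbb Z^d$, let $|k|$ be the maximum norm. Let $\|\cdot\|_{\mathbb Z}$ denote the distance to the integers.

**Definition 2.1.** Fix $x\in\Omega$ and $\kappa\ge1$. The class $\mathcal K$ consists of the triples $(f,K,\omega)$, with $f\in\mathcal F_{\rm sym}$, $K:\mathbb T^d\to\Omega$ and $\omega\in\mathbb T^d$, that satisfy the following conditions.

1. $K(0)=x$ and $f(K(\theta))=K(\theta+\omega)$.
2. $\|K\|_{p+1}\le B$, $\ |K(\theta)-K(\theta')|\ge \operatorname{dist}(\theta,\theta')/B$, and $\operatorname{dist}(K(\mathbb T^d),\partial\Omega)\ge1/B$.
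3. For all $k\ne0$,

$$
\|k\cdot\omega\|_{\mathbb Z}\ge \frac{|k|^{-d-1/2}}B,\qquad
\|k\cdot\omega\|_{\mathbb Z}\ge \frac{|k|^{-d}}{\kappa}\min\Big\{h|k|,\frac1{h|k|}\Big\}^{1/2}. \tag{2.2}
$$

These are the invariant tori of Kolmogorov–Arnold–Moser (KAM) theory, which fill most of the phase space of a nondegenerate, nearly integrable system. We do not assume near-integrability, and the learner knows neither $K$ nor $\omega$.

Condition (2.2) is typical. By a union bound over $k$, it excludes a set of frequencies of measure at most $C_d(B^{-1}+\kappa^{-1})$, uniformly in $h$. Badly approximable frequencies satisfy it at all scales with a fixed $\kappa$. By Borel–Cantelli, almost every $\omega$ satisfies $\|k\cdot\omega\|_{\mathbb Z}\ge c_\omega|k|^{-d}\log^{-2}(2+|k|)$, and hence satisfies (2.2) with some $B$ and $\kappa=O(\log^2n)$.

Each triple carries a frame and a system of coordinates:

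$$
E=DK,\qquad N=J^\top E(E^\top E)^{-1},\qquad M=(E\ \ N),\qquad \Psi(\theta,y)=K(\theta)+N(\theta)y .
$$

We call $\theta$ the phase and $y\in\mathbb R^d$ the action. Lemma B.1 shows that

$$
M(\theta+\omega)^{-1}Df(K(\theta))M(\theta)=\begin{pmatrix}\mathrm{Id}&T(\theta)\\0&\mathrm{Id}\end{pmatrix}. \tag{2.3}
$$

The torus is *nondegenerate* if the mean twist $\bar T=\int_{\mathbb T^d}T$ is invertible. Only the lower bounds need this property. For an example, take the map that rotates each canonical plane about the centre of the cube by an angle proportional to the squared radius in that plane. Products of circles are nondegenerate invariant tori of this map.

## 3 Problem statement

**Measurement model.** We observe

$$
Y_i=f(X_i)+W_i,\qquad i=1,\dots,n.
$$

Each $X_i\in\Omega$ is drawn, given the earlier observations, by a rule that does not otherwise depend on $f$. Given the past and $X_i$, the noise $W_i$ is $\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma>0$. We write $\mathbb P_f$ for the law of the data.

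**Dependence between samples.** We require only coverage of the domain and a variance bound.

**Assumption 2.** There are $0<\underline\pi\le\overline\pi$ and $S\ge1$ such that, for every $f\in\mathcal F$, each $X_i$ has a marginal density with values in $[\underline\pi,\overline\pi]$, and

$$
\operatorname{Var}\Big(\sum_{i\in\mathcal I}\psi(X_i)\Big)\le S\,|\mathcal I|\,\|\psi\|_0^2
$$

for every interval $\mathcal I$ of indices and every bounded measurable $\psi$.

Independent samples with such a density qualify with $S=1$. A noisy trajectory $X_{i+1}=Y_i$ also qualifies if it starts from a uniform point and restarts in the same way whenever it leaves $\Omega$. Its transition density is then bounded above and below, so covariances decay geometrically.

**The forecasting problem.** Fix $\delta\in(0,1/10]$. A forecast is a point $\hat z$ computed from the data. A data-dependent radius $\hat r$ is *valid on* $\mathcal H\subset\mathcal F$ if

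$$
\mathbb P_f\big(|\hat z-f^t(x)|\le\hat r\big)\ge1-\delta\qquad\text{for all }f\in\mathcal H .
$$

The class $\mathcal H$ expresses what the learner assumes. Validity is required on all of $\mathcal H$, including the maps for which the orbit of $x$ is chaotic. We ask how small a valid radius can be when the true orbit is quasi-periodic. This lets us compare two priors on the same system. We also bound the minimax error of $\hat z$ itself.

**Contribution.** We prove that the optimal orders for $\mathcal F_{\rm sym}$ and $\mathcal F$ are, respectively,

$$
\rho_{\rm sym}=\min\{1,\ t\,m\,h^s\},\qquad \rho_{\rm gen}=\min\{1,\ t^2h^s\}.
$$

These are the entries of the table in Section 1. Throughout, the constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,s,B,\sigma,\underline\pi,\overline\pi,\delta$. In the lower bounds they also depend on $\|\bar T^{-1}\|$. They never depend on $n,t,\kappa$ or $S$.

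## 4 Error bounds

### 4.1 The idea

Fix a reference triple $(f_0,K,\omega)\in\mathcal K$. Split a vector field $e$ on $\mathbb T^d$ into phase and action components, and define its *flux* $A(e)$, by

$$
(e^\parallel,e^\perp)(\theta)=M(\theta+\omega)^{-1}e(\theta),\qquad A(e)=\int_{\mathbb T^d}e^\perp .
$$

For a perturbation $u$ of $f_0$, we use the same notation with $e=u\circ K$. Define

$$
I_j(u)=\sum_{i=0}^{j-1}\big(u^\perp(i\omega)-A(u)\big),\qquad
\Theta_t(u)=\sum_{j=0}^{t-1}\big(T(j\omega)I_j(u)+u^\parallel(j\omega)\big). \tag{4.1}
$$

To first order, the action after $j$ steps changes by $jA(u)+I_j(u)$, and the twist converts this change into a phase error. The flux contributes an error of order $t^2|A(u)|$. The prior (1.1) forces the flux to vanish to first order, which leaves only the oscillating part $I_j$.

However, a perturbation at resolution $h$ can resonate with the orbit for $h^{-d}$ steps, and during that time it acts like a flux. This explains both the threshold $t_*$ and the factor $m$ in $\rho_{\rm sym}$.

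### 4.2 Result for the dynamics

> **Theorem 4.1.** Let $(f_0,K,\omega)\in\mathcal K$, $g\in\mathcal F$ and $u=g-f_0$, with $\|u\|_p\le\eta\le c$. For every $t\ge1$,
> $$
> \big|g^t(x)-\Psi\big(t\omega+\Theta_t(u),I_t(u)\big)\big|\lesssim
> \begin{cases}(|A(u)|+\eta^2)\,t^2&\text{in general},\\ \eta^2t+\eta^3t^2&\text{if }g\in\mathcal F_{\rm sym}.\end{cases}
> $$
> In the second case we also have $|A(u)|\lesssim\eta^2$.

*Proof (sketch).* We correct the torus twice, keeping it through $x$, and show that the orbit of $g$ follows the corrected torus. The map $g$ need not have an invariant torus of its own. See Appendix C. ∎

### 4.3 Result for the data

Split the sample into two consecutive halves. On either half, let $\hat f$ be the least-squares fit by piecewise polynomials of degree less than $s$ on $\lceil1/h\rceil^{2d}$ equal cubes.

Fix a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s$. Let $P_h$ denote convolution with this kernel at scale $h$. We use $P_h$ only near the torus, away from $\partial\Omega$.

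> **Theorem 4.2.** Let Assumptions 1 and 2 hold, let $f\in\mathcal F$, and let $n\ge CS^2$. With probability at least $1-\delta/2$, we have $\|\hat f-f\|_0\le h^{s-2d}$. Suppose that a triple $(f_0,K,\omega)\in\mathcal K$ has been chosen from the observations preceding this half, and put $u=f-f_0$ and $\hat u=P_h(\hat f-f_0)$. Then the event can be chosen so that also
> $$
> |A(\hat u-u)|\lesssim h^s,\qquad |I_t(\hat u-u)|+|\Theta_t(\hat u-u)|\lesssim\kappa\,t\,m\,h^s .
> $$

*Proof (sketch).* Dependence is used only to control the empirical Gram matrix. The leading noise term is a martingale, whose variance we bound by a trace inequality on the torus and a small-divisor estimate. See Appendix D. ∎

## 5 Convergence rates

### 5.1 Upper bound

Fix a sequence of triples in $\mathcal K$ whose maps are dense, in supremum norm, among the maps of $\mathcal K$. Let $\hat f_1$ and $\hat f_2$ be the fits on the two halves. The procedure has three steps.

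1. Take the first triple $(f_0,K,\omega)$ in the sequence with $\|f_0-\hat f_1\|_0\le3h^{s-2d}$. If there is none, return $\hat z=x$ with radius $\operatorname{diam}\Omega$.
2. Put $\hat u=P_h(\hat f_2-f_0)$. Let $\hat z$ be the projection of $\Psi(t\omega+\Theta_t(\hat u),I_t(\hat u))$ onto $\Omega$.
3. For a sufficiently large constant $C_1$, report the following radii, each capped at $\operatorname{diam}\Omega$:

$$
\hat r_{\rm sym}=C_1\kappa tmh^s,\qquad \hat r_{\rm gen}=C_1\big(\kappa tmh^s+t^2(|A(\hat u)|+h^s)\big).
$$

Let $\mathcal K^+$ be the set of maps in $\mathcal F$ within supremum distance $h^s$ of some map of $\mathcal K$.

> **Theorem 5.1.** Let Assumptions 1 and 2 hold, let $n\ge CS^2$, and let $t\ge1$. Then $\hat r_{\rm sym}$ is valid on $\mathcal F_{\rm sym}$, and $\hat r_{\rm gen}$ is valid on $\mathcal F$. For every $f\in\mathcal K^+$, with probability at least $1-\delta$,
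> $$
> \hat r_{\rm sym}\le C\kappa\,\rho_{\rm sym},\qquad \hat r_{\rm gen}\le C\kappa\,\rho_{\rm gen}.
> $$

*Proof (sketch).* The first step makes the nonlinear terms in Theorem 4.1 negligible. Theorem 4.2 controls the linear ones. See Appendix E.1. ∎

### 5.2 Lower bound

> **Theorem 5.2.** Let Assumptions 1 and 2 hold, let $n\ge C$, and let $t\ge1$. Let $(f_\star,K,\omega)\in\mathcal K$ be nondegenerate, with $\|f_\star\|_s\le B-1$. Let $(\mathcal H,\rho)$ be $(\mathcal F_{\rm sym},\rho_{\rm sym})$ or $(\mathcal F,\rho_{\rm gen})$, or, if $d\ge2$, $(\mathcal F_{\rm vol},\rho_{\rm gen})$.
>
> (a) Every radius that is valid on $\mathcal H$ satisfies $\mathbb P_{f_\star}(\hat r\ge c\kappa^{-2}\rho)\ge0.7$.
>
> (b) Every forecast satisfies $\sup_{f\in\mathcal H\cap\mathcal K^+}\mathbb P_f\big(|\hat z-f^t(x)|\ge c\kappa^{-2}\rho\big)\ge0.45$.

*Proof (sketch).* We hide a perturbation in a thin neighbourhood of the orbit. In $\mathcal F_{\rm sym}$ it is a Hamiltonian wave that nearly resonates with $\omega$. In the larger classes it is a constant drift of the action. See Appendix E.2. ∎

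For fixed $\kappa$, the two theorems match up to constants at every horizon. For almost every fixed frequency, they match up to powers of $\log n$. Part (a) holds at each individual system $f_\star$.

## 6 Related work and discussion

**Structure-preserving learning.** The closest earlier result is that of Chen and Tao (2021). They prove that the prediction error of a learned symplectic map grows at most linearly on Diophantine tori of an analytic integrable system, given a bound on the approximation error. This extends the analysis of integrators in Hairer et al. (2006, Chapter X).

Chen, Matsubara and Yaguchi (2022) combine generalization bounds with KAM theory to show that tori persist in trained Hamiltonian networks. Hu et al. (2024) and Herkert et al. (2026) prove convergence of structure-preserving kernel methods. To our knowledge, no earlier work determines the joint dependence of the forecast error on $n$ and $t$, or proves a separation that holds against all methods.

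| Work | Source of error | Guarantee | Forecast lower bound for all methods |
|---|---|---|---|
| Hairer et al. (2006) | discretization | linear growth for symplectic integrators | no |
| Chen and Tao (2021) | assumed approximation error | linear growth | no |
| Chen, Matsubara and Yaguchi (2022) | sampling and training loss | persistence of tori | no |
| Hu et al. (2024) | noisy samples | rates for the learned Hamiltonian | no |
| **This paper** | noisy dependent samples | optimal error for every $t$ | yes |

**Differential constraints in regression.** Doumèche (2026) and Gogolashvili (2026) obtain minimax rates for estimating a function that approximately satisfies a differential equation. For a transition map, this is a one-step criterion. Our results show that a constraint can leave the pointwise one-step rate $n^{-s/(2s+2d)}$ unchanged and still improve long forecasts by a power of $n$.

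**Techniques used.** The frame (2.3), the torus correction and the flux identity come from the parameterization method of de la Llave et al. (2005). The estimate for sums of small divisors is due to Rüssmann (1976). Correcting a preliminary fit by an estimated linear term is the one-step method of semiparametric statistics (Bickel et al., 1993), and the two-point argument for confidence radii follows Low (1997). We separate the martingale noise from an event on the design, so that dependence enters only the burn-in, as do Ziemann and Tu (2022) and, for physics-informed regression, Scampicchio et al. (2025).

**On the size of the gain.** For fixed $\kappa$, forecasting $t$ steps to a small constant accuracy takes $n\asymp t^{4+2d/s}$ samples without the prior and $n\asymp t^{2+3d/(s-d)}$ with it.

The analogy with integrators suggests multiplying the one-step rate by $t$ or by $t^2$, but neither product is the right answer. With the prior, $t\,n^{-s/(2s+2d)}$ is unattainable at long horizons because of resonances. Without it, $t^2n^{-s/(2s+2d)}$ can be improved because estimation errors average over the torus.

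**On the scope of the results.** The threshold in Assumption 1 comes from crude bounds on nonlinear terms, and we do not determine the rates for rougher maps. The first step of the procedure is an exhaustive search, so we make no claim about computation. The rates concern quasi-periodic orbits. On other orbits the radii remain valid but may be uninformative.

## 7 Conclusions

We have determined the statistical value of a symplectic prior for forecasting regular motion in sufficiently smooth systems. The prior removes one quantity from the estimation problem, namely the mean drift across an invariant torus. This improves the rate only once the forecast outlasts the resonances that the data cannot detect. From then on, the gain grows in proportion to the horizon, until the forecast without the prior loses all accuracy.

## References

- Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.
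- Botev, A., Jaegle, A., Wirnsberger, P., Hennes, D. and Higgins, I. (2021). Which priors matter? Benchmarking models for learning latent dynamics. *NeurIPS Datasets and Benchmarks*.
- Chen, R. and Tao, M. (2021). Data-driven prediction of general Hamiltonian dynamics via learning exactly-symplectic maps. *ICML*.
- Chen, Y., Matsubara, T. and Yaguchi, T. (2022). KAM theory meets statistical learning theory: Hamiltonian neural networks with non-zero training loss. *AAAI*.
- de la Llave, R., González, A., Jorba, À. and Villanueva, J. (2005). KAM theory without action-angle variables. *Nonlinearity* 18.
- Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
- Gogolashvili, D. (2026). When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278.
- Greydanus, S., Dzamba, M. and Yosinski, J. (2019). Hamiltonian neural networks. *NeurIPS*.
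- Hairer, E., Lubich, C. and Wanner, G. (2006). *Geometric Numerical Integration*, 2nd ed. Springer.
- Herkert, R., Ehring, T. and Haasdonk, B. (2026). Symplecticity-preserving prediction of Hamiltonian dynamics by generalized kernel interpolation. arXiv:2601.18364.
- Hu, J., Ortega, J.-P. and Yin, D. (2024). A structure-preserving kernel method for learning Hamiltonian systems. Preprint.
- Jin, P., Zhang, Z., Zhu, A., Tang, Y. and Karniadakis, G. E. (2020). SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks* 132.
- Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.
- Rüssmann, H. (1976). On optimal estimates for the solutions of linear difference equations on the circle. *Celestial Mechanics* 14.
- Scampicchio, A., Toso, L. F., Rickenbach, R., Anderson, J. and Zeilinger, M. N. (2025). Physics-informed learning under mixing: How physical knowledge speeds up learning. arXiv:2509.24801.
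- Yalovetzky, R., Balestriero, R. and LeCun, Y. (2026). LeHami: Symplectic latent dynamics toward long-horizon rollouts in world models. arXiv:2610.15267.
- Ziemann, I. and Tu, S. (2022). Learning with little mixing. *NeurIPS*.

---

# Technical appendix

Appendix A treats small divisors, and Appendix B treats the geometry of the torus. Appendices C and D prove Theorems 4.1 and 4.2. Appendix E proves Theorems 5.1 and 5.2.

## A Small divisors

**Lemma A.1.** Let $\omega$ satisfy (2.2).

(a) Let $0\le j\le p$, and let $v\in C^{j+\ell}(\mathbb T^d)$ have mean zero. There is a unique continuous $w$ with $w(\cdot+\omega)-w=v$ and $w(0)=0$, and it satisfies $\|w\|_j\lesssim\|v\|_{j+\ell}$. In particular, $|\sum_{i<r}v(i\omega)|\lesssim\|v\|_\ell$ for every $r$.

(b) For $v\in C^\ell(\mathbb T^d)$ and $r\le t$,

$$
\Big|\sum_{i<r}\Big(v(i\omega)-\int v\Big)\Big|\lesssim\kappa\sqrt{mh^{-d}}\,\big(\|v\|_{L^2}+h^\ell\|v\|_{H^\ell}\big).
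$$

*Proof.* Put $\psi_R=\min_{0<|k|\le2R}\|k\cdot\omega\|_{\mathbb Z}$. The points $k\cdot\omega$ with $|k|\le R$ are $\psi_R$-separated modulo one, and they include zero. Hence, for $\tau\in[1,\infty]$,

$$
\sum_{0<|k|\le R}\min\{\tau,\|k\cdot\omega\|_{\mathbb Z}^{-1}\}^2
\le2\sum_{q\ge1}\min\{\tau,(q\psi_R)^{-1}\}^2
\lesssim\min\{\tau\psi_R^{-1},\psi_R^{-2}\}. \tag{A.1}
$$

For (a), the nonzero Fourier modes of $w$ must be $\hat v(k)/(e^{2\pi\mathrm i k\cdot\omega}-1)$. Apply Cauchy–Schwarz, (A.1) and the first bound in (2.2). The block $R/2<|k|\le R$ then contributes at most

$$
CR^j\,R^{d+1/2}\,R^{-j-\ell}\|v\|_{H^{j+\ell}}=CR^{-1/2}\|v\|_{H^{j+\ell}}
$$

to $\|w\|_j$. Sum over dyadic $R$, and choose the constant term so that $w(0)=0$. The last claim follows by telescoping.

For (b), the left-hand side is at most $\sum_{k\ne0}|\hat v(k)|\min\{t,\|k\cdot\omega\|_{\mathbb Z}^{-1}\}$. Let $R_q=2^q/h$ for $q\ge0$. The second bound in (2.2) gives

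$$
\psi_{R_q}^{-1}\lesssim\kappa h^{-d}2^{q(d+1/2)}.
$$

By (2.1), the square root of (A.1) with $\tau=t$ and $R=R_q$ is therefore at most $C\kappa\sqrt{mh^{-d}}\,2^{q(d+1/2)}$.

The coefficients with $|k|\le R_0$ have Euclidean norm at most $\|v\|_{L^2}$. Those with $R_{q-1}<|k|\le R_q$ have norm at most $C2^{-q\ell}h^\ell\|v\|_{H^\ell}$. Apply Cauchy–Schwarz on each block and sum, using $\ell=d+1$. ∎

## B Geometry of the torus

In Appendices B and C, the triple $(f_0,K,\omega)\in\mathcal K$ is fixed. We use one elementary fact twice. For any $C^2$ map $K':\mathbb T^d\to\mathbb R^{2d}$,

$$
\int_{\mathbb T^d}DK'^\top J\,DK'=0. \tag{B.1}
$$

Indeed, this matrix is antisymmetric, and integration by parts shows that it is also symmetric.

**Lemma B.1.** We have $E^\top JE=0$, $E^\top JN=\mathrm{Id}$ and $E^\top N=0$, and (2.3) holds. The functions $M$, $M^{-1}$ and $T$ have bounded $C^p$ norms. On $\mathbb T^d\times\{|y|\le c\}$, the map $\Psi$ is a bi-Lipschitz $C^p$ chart with bounded norms. In this chart, $f_0$ takes the form

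$$
(\theta,y)\mapsto\big(\theta+\omega+T(\theta)y,\ y\big)+O(|y|^2). \tag{B.2}
$$

*Proof.* Differentiating the invariance equation gives $Df_0(K)E=E(\cdot+\omega)$. By (1.1), the matrix $E^\top JE$ is then invariant under translation by $\omega$. It is therefore constant, and it vanishes by (B.1). The two identities involving $N$ follow from the definition of $N$.

Condition 2 of Definition 2.1 bounds $(E^\top E)^{-1}$. Thus $M$ is uniformly invertible, and the second block row of $M^{-1}$ is $E^\top J$. The first block column of (2.3) is the differentiated invariance equation. The lower right block is

$$
E(\cdot+\omega)^\top J\,Df_0(K)N=E^\top JN=\mathrm{Id}.
$$

The columns of $N$ span the normal space of the torus, so $\Psi$ is a tubular chart. Condition 2 and the inverse function theorem make its radius and norms uniform. Taylor's formula gives (B.2). ∎

For a map $g$ and a pair $(K',\omega')$, we call $e=g\circ K'-K'(\cdot+\omega')$ the *defect* of the pair.

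**Lemma B.2.** Let $g\in\mathcal F_{\rm sym}$, and let $K':\mathbb T^d\to\Omega$ be $C^2$. The defect satisfies

$$
|A(e)|\lesssim\big(\|K'-K\|_1+|\omega'-\omega|+\|e\|_1\big)\|e\|_0 .
$$

*Proof.* By (1.1), the one-form $g^\top J\,dg-z^\top J\,dz$ is closed. It is exact because $\Omega$ is convex. Put $Q=K'(\cdot+\omega')$, so that $g\circ K'=Q+e$. For each $i$ we obtain

$$
\int(Q+e)^\top J\,\partial_i(Q+e)=\int K'^\top J\,\partial_iK'=\int Q^\top J\,\partial_iQ .
$$

Expanding and integrating by parts gives $2\int\partial_iQ^\top Je=\int e^\top J\,\partial_ie$. Now use $A(e)=\int E(\cdot+\omega)^\top Je$ and

$$
\|DQ-E(\cdot+\omega)\|_0\lesssim\|K'-K\|_1+|\omega'-\omega|. \qquad ∎
$$

## C Proof of Theorem 4.1

Throughout this appendix, $g=f_0+u\in\mathcal F$ and $\|u\|_p\le\eta\le c$.

### C.1 Correcting the torus

Given a field $e$, use Lemma A.1(a) to define successively $\beta$, $\nu$ and $\alpha$ by

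$$
\beta(\cdot+\omega)-\beta=e^\perp-A(e),\qquad
\nu=\int(T\beta+e^\parallel),\qquad
\alpha(\cdot+\omega)-\alpha=T\beta+e^\parallel-\nu, \tag{C.1}
$$

with $\alpha(0)=\beta(0)=0$. Put $\Delta=E\alpha+N\beta$. Then $\Delta(0)=0$, and (2.3) gives

$$
e+Df_0(K)\Delta-\Delta(\cdot+\omega)-E(\cdot+\omega)\nu=N(\cdot+\omega)A(e). \tag{C.2}
$$

**Lemma C.1.** Let $1\le j\le2\ell+2$. Suppose that $\|K'-K\|_{j+1}+|\omega'-\omega|\lesssim\eta$, and that the defect $e$ of $(K',\omega')$ satisfies $\|e\|_{j+2\ell+1}\le\zeta\lesssim\eta$. Then

$$
\|\alpha\|_{j+1}+\|\beta\|_{j+1}+|\nu|\lesssim\zeta,
$$

and the defect $e_+$ of $(K'+\Delta,\omega'+\nu)$ satisfies

$$
\|e_+-N(\cdot+\omega)A(e)\|_j\lesssim\eta\zeta .
$$

*Proof.* The first bound follows from two applications of Lemma A.1(a), since $j+2\ell+1\le p$. For small $\eta$, all the tori involved lie in $\Omega$. By (C.2), the difference $e_+-N(\cdot+\omega)A(e)$ equals

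$$
\begin{aligned}
&\int_0^1\big[Dg(K'+\lambda\Delta)-Df_0(K)\big]\Delta\,d\lambda
-\int_0^1\big[DK'(\cdot+\omega'+\lambda\nu)-DK(\cdot+\omega)\big]\nu\,d\lambda\\
&\qquad-\big(\Delta(\cdot+\omega'+\nu)-\Delta(\cdot+\omega)\big).
\end{aligned}
$$

Both square brackets are $O(\eta)$ in $C^j$, because $\|u\|_{j+1}\le\eta$ and $f_0,K$ are bounded in $C^{j+2}$. The last term is $O(\eta\|\Delta\|_{j+1})$ in $C^j$. ∎

### C.2 Following an approximate torus

**Lemma C.2.** Let $\|K'-K\|_2\le c$ and $K'(0)=x$, and put $E'=DK'$. Suppose that the defect of $(K',\omega')$ satisfies $\|e\|_0\le\zeta$, and that

$$
\|De\|_0+\|E'^\top JE'\|_0+\|Dg^\top JDg-J\|_0\le\mu .
$$

If $\mu t+\zeta t^2\le c$, then $|g^t(x)-K'(t\omega')|\lesssim\zeta t^2$.

*Proof.* Write $g^j(x)=K'(\theta_j)+w_j$, where $K'(\theta_j)$ is a nearest point of the torus. Then $E'(\theta_j)^\top w_j=0$. Set $y_j=E'(\theta_j)^\top Jw_j$. By Lemma B.1, the map $w\mapsto(E^\top w,E^\top Jw)$ is uniformly invertible. The same holds with the nearby $E'$, so $|y_j|\asymp|w_j|$.

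While $w_j$ is small, Taylor's formula gives

$$
g^{j+1}(x)=K'(\theta_j+\omega')+Dg(K'(\theta_j))w_j+O(\zeta+|w_j|^2).
$$

Put $d_j=\theta_{j+1}-\theta_j-\omega'$. By the nearest-point property and the bi-Lipschitz property of $K'$,

$$
|w_{j+1}|+|d_j|\lesssim|w_j|+\zeta. \tag{C.3}
$$

It follows that

$$
w_{j+1}=Dg(K'(\theta_j))w_j-E'(\theta_j+\omega')d_j+O(\zeta+|w_j|^2).
$$

Multiply this identity by $E'(\theta_j+\omega')^\top J$. By (C.3), the left-hand side becomes $y_{j+1}+O(\zeta+|w_j|^2)$. Since $E'(\cdot+\omega')=Dg(K')E'-De$, the first term on the right becomes $y_j+O(\mu|w_j|)$. The second term becomes $O(\mu|d_j|)$. Therefore

$$
|y_{j+1}-y_j|\le C(\zeta+\mu|y_j|+|y_j|^2).
$$

We have $y_0=0$. If $\mu t+\zeta t^2$ is small enough, induction gives $|y_j|\le2C\zeta j$ for all $j\le t$. In particular, the orbit stays near the torus and inside $\Omega$. Summing the bounds on $d_j$ in (C.3) proves the claim. ∎

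### C.3 Conclusion of the proof

Let $\zeta=|A(u)|+\eta^2$ in the general case, and $\zeta=\eta^3$ in the symplectic case. Lemma A.1(a) gives $|I_t(u)|\lesssim\eta$, so the left-hand side of the theorem is bounded. In proving the orbit estimate, we may therefore assume that $\zeta t^2$ is below a small constant.

**First correction.** The defect of $(K,\omega)$ is $u\circ K$. Apply Lemma C.1 with $j=2\ell+2$. We obtain $K_1=K+E\alpha+N\beta$ and $\omega_1=\omega+\nu$, with defect $e_1$, such that

$$
\|\alpha\|_{2\ell+3}+\|\beta\|_{2\ell+3}+|\nu|\lesssim\eta,\qquad
\|e_1\|_{2\ell+2}\lesssim|A(u)|+\eta^2 .
$$

Telescoping (C.1) gives $\beta(t\omega)=I_t(u)$ and $t\nu+\alpha(t\omega)=\Theta_t(u)$. Taylor's formula gives $K_1(\theta)=\Psi(\theta+\alpha(\theta),\beta(\theta))+O(\eta^2)$. Moreover, $\alpha$ and $\beta$ change by $O(\eta^2t)$ between $t\omega$ and $t\omega_1$. Hence

$$
K_1(t\omega_1)=\Psi\big(t\omega+\Theta_t(u),I_t(u)\big)+O(\eta^2t). \tag{C.4}
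$$

**General maps.** Lemma C.2 applies to $(K_1,\omega_1)$ with $\mu\lesssim\eta$, because $\eta t\le(\zeta t^2)^{1/2}$ is small. Together with (C.4), it proves the first bound.

**Symplectic maps.** Lemma B.2 gives $|A(u)|\lesssim\eta^2$. Consequently $\|e_1\|_{2\ell+2}\lesssim\eta^2$, and a second use of Lemma B.2 gives $|A(e_1)|\lesssim\eta^3$. Apply Lemma C.1 to $(K_1,\omega_1)$ with $j=1$. The resulting pair $(K_2,\omega_2)$ satisfies $K_2(0)=x$ and

$$
\|K_2-K_1\|_2+|\omega_2-\omega_1|\lesssim\eta^2,\qquad\|e_2\|_1\lesssim\eta^3 .
$$

It remains to bound $L_i=DK_i^\top JDK_i$. From $DK_1(\cdot+\omega_1)=Dg(K_1)DK_1-De_1$ and (1.1), we get $\|L_1(\cdot+\omega_1)-L_1\|_\ell\lesssim\eta^2$. We also have $\|L_1\|_{\ell+1}\lesssim\eta$, since $E^\top JE=0$. Thus

$$
\|L_1(\cdot+\omega)-L_1\|_\ell\lesssim\eta^2.
$$

By Lemma A.1(a), $L_1$ is within $O(\eta^2)$ of a constant. By (B.1), that constant is $O(\eta^2)$. Hence $\|L_1\|_0\lesssim\eta^2$, and so $\|L_2\|_0\lesssim\eta^2$.

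Lemma C.2 now applies to $(K_2,\omega_2)$ with $\mu\lesssim\eta^2$, because $\eta^2t\le(\eta^3t^2)^{1/2}$ is small. It gives

$$
g^t(x)=K_2(t\omega_2)+O(\eta^3t^2)=K_1(t\omega_1)+O(\eta^2t+\eta^3t^2).
$$

Combining this with (C.4) finishes the proof. ∎

## D Proof of Theorem 4.2

By (2.1), $h$ is small when $n\ge C$, uniformly in $t$. We use the standard convolution bounds

$$
\|P_hv-v\|_j\lesssim h^{i-j}\|v\|_i\quad(j\le i\le s),\qquad
\|P_hv\|_j\lesssim h^{i-j}\|v\|_i\quad(i\le j\le s+1). \tag{D.1}
$$

### D.1 Least squares with dependent samples

We treat each output coordinate separately. Let $\varphi(z)$ be the vector formed by an $L^2(\Omega)$-orthonormal basis of the piecewise polynomials, obtained by rescaling a fixed basis to each cube. Then $|\varphi(z)|\lesssim h^{-d}$. Let $n'\asymp n$ be the size of the half in use, and set

$$
\hat\Sigma=\frac1{n'}\sum_i\varphi(X_i)\varphi(X_i)^\top,\qquad
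\Sigma=\mathbb E\hat\Sigma,\qquad
\xi=\frac1{n'}\sum_i\varphi(X_i)W_i .
$$

The eigenvalues of $\Sigma$ lie in $[\underline\pi,\overline\pi]$. The matrix $\hat\Sigma$ is block diagonal with $O(h^{-2d})$ nonzero entries. By Assumption 2, each entry has variance $O(Sh^{-4d}/n)$. Markov's inequality and (2.1) give

$$
\mathbb P\big(\|\hat\Sigma-\Sigma\|>h^d\big)\lesssim Sh^{-8d}/n\le S/\sqrt n .
$$

Orthogonality of martingale differences gives $\mathbb E|\xi|^2\lesssim h^{-2d}/n$. For $n\ge CS^2$, the following therefore holds for all coordinates with probability at least $1-\delta/4$:

$$
\|\hat\Sigma-\Sigma\|\le h^d,\qquad|\xi|\lesssim h^{-d}/\sqrt n. \tag{D.2}
$$

On this event, write $\hat f-f=v_{\rm b}+v_{\rm n}$. Here $v_{\rm n}=\varphi^\top\hat\Sigma^{-1}\xi$, and $v_{\rm b}$ is the error of the fit to noiseless values.

**Bias.** On each cube, $f$ differs from a Taylor polynomial by $O(h^s)$. Least squares reproduces that polynomial and does not increase the empirical norm of the remainder. By (D.2), the empirical and Lebesgue norms are comparable on the polynomials on that cube, including the constants. Equivalence of norms on polynomials then gives $\|v_{\rm b}\|_0\lesssim h^s$.

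**Uniform error.** By (D.2) and (2.1), $\|v_{\rm n}\|_0\lesssim h^{-2d}/\sqrt n\le h^{s-3d/2}$. For $n\ge C$, this proves $\|\hat f-f\|_0\le h^{s-2d}$.

**Linear functionals.** Let $\lambda$ be a linear functional determined by the earlier observations, with $|\lambda(v)|\le L\|v\|_{L^2}$ for a deterministic $L$. Its coefficient vector $q=\lambda(\varphi)$ has norm at most $L$, and

$$
\lambda(v_{\rm n})=q^\top\Sigma^{-1}\xi+q^\top(\hat\Sigma^{-1}-\Sigma^{-1})\xi .
$$

On (D.2), the second term is $O(L/\sqrt n)$. The first term is a martingale sum. Its predictable variation is $\sigma^2q^\top\Sigma^{-1}\hat\Sigma\Sigma^{-1}q/n'$, which is at most $CL^2/n$ on (D.2). Stop the martingale just before its predictable variation exceeds this value, and apply Chebyshev's inequality. We obtain

$$
|\lambda(v_{\rm n})|\lesssim L/\sqrt n \tag{D.3}
$$

on (D.2), outside an event whose probability is any prescribed positive constant. We use (D.3) for a number of scalar functionals that depends only on $d$, with total failure probability at most $\delta/4$.

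### D.2 The three functionals

Decompose

$$
\hat u-u=b+P_hv_{\rm n},\qquad b=P_hv_{\rm b}+(P_hu-u).
$$

**Bias.** Since $\|u\|_s\le2B$, (D.1) gives $\|b\|_j\lesssim h^{s-j}$ near the torus for $j\le\ell$. In particular, $|A(b)|\lesssim h^s$. For $r\le t$ we also have

$$
|I_r(b)|\lesssim\kappa mh^s .
$$

If $m=t$, this is the triangle inequality. If $m=h^{-d}$, it is Lemma A.1(b). By (4.1), $|\Theta_t(b)|\lesssim\kappa tmh^s$.

**Noise.** For $v\in L^2(\Omega)$ and $j\le\ell$, Cauchy–Schwarz gives

$$
|D^jP_hv(z)|^2\lesssim h^{-2j-2d}\int_{|z'-z|\le h}|v(z')|^2\,dz'. \tag{D.4}
$$

For each $z'$, the set of $\theta$ with $|K(\theta)-z'|\le h$ has measure $O(h^d)$. Integrating (D.4) over the torus therefore yields

$$
\|(P_hv)^\perp\|_{H^j(\mathbb T^d)}\lesssim h^{-j-d/2}\|v\|_{L^2}.
$$

With Lemma A.1(b), we obtain for $r\le t$

$$
|A(P_hv)|\lesssim h^{-d/2}\|v\|_{L^2},\qquad|I_r(P_hv)|\lesssim\kappa\sqrt m\,h^{-d}\|v\|_{L^2}.
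$$

Bound the parallel terms in (4.1) by (D.4) with $j=0$. This gives $|\Theta_t(P_hv)|\lesssim\kappa t\sqrt m\,h^{-d}\|v\|_{L^2}$.

Finally, apply (D.3) and use $n^{-1/2}=\sqrt m\,h^{s+d}$. The noise in $A$ is $O(\sqrt{mh^d}\,h^s)=O(h^s)$. The noise in $I_t$ and $\Theta_t$ is $O(\kappa tmh^s)$. ∎

## E Proofs of the convergence rates

### E.1 Proof of Theorem 5.1

Apply Theorem 4.2 to both halves, and work on the resulting event of probability at least $1-\delta$. A radius equal to $\operatorname{diam}\Omega$ always covers the error. For validity, we may therefore assume that a reference triple is found and that the cap is not active.

The difference $u=f-f_0$ satisfies $\|u\|_0\le4h^{s-2d}$ and $\|u\|_s\le2B$. The interpolation inequality $\|u\|_p\lesssim h^{-p}\|u\|_0+h^{s-p}\|u\|_s$ lets us apply Theorem 4.1 with

$$
\eta=Ch^{s-6d-7}.
$$

Assumption 1 gives $\eta^2\lesssim h^s$ and $\eta^3\lesssim h^{2s}$.

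Since $|I_t(u)|\lesssim\eta$, Theorem 4.2 shows that replacing $u$ by $\hat u$ moves the point $\Psi(t\omega+\Theta_t(u),I_t(u))$ by $O(\kappa tmh^s)$. Projection onto $\Omega$ does not increase the error.

**Validity on $\mathcal F_{\rm sym}$.** Since the cap is not active, $t\le h^{-s}$. Hence $\eta^2t+\eta^3t^2\lesssim th^s$, and the total error is $O(\kappa tmh^s)$.

**Validity on $\mathcal F$.** The remainder in Theorem 4.1 is at most

$$
C(|A(u)|+\eta^2)t^2\lesssim(|A(\hat u)|+h^s)t^2.
$$

Both radii are therefore valid when $C_1$ is large enough.

**Size of the radii.** Let $\|f-f_1\|_0\le h^s$ for some map $f_1$ of $\mathcal K$. Then $\|f_1-\hat f_1\|_0\le2h^{s-2d}$, so a reference triple is found, by density. The bound on $\hat r_{\rm sym}$ follows.

Both $f_1$ and $f_0$ are symplectic, and $\|f_1-f_0\|_p\lesssim\eta$ by the same interpolation inequality. Theorem 4.1 gives $|A(f_1-f_0)|\lesssim\eta^2$. Thus

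$$
|A(\hat u)|\le|A(\hat u-u)|+|A(f-f_1)|+|A(f_1-f_0)|\lesssim h^s .
$$

Since $m\le t$, this proves the bound on $\hat r_{\rm gen}$. ∎

### E.2 Proof of Theorem 5.2

**Reduction to two maps.** It suffices to find $g\in\mathcal H$ such that

$$
\|g-f_\star\|_0\le h^s,\qquad
\operatorname{TV}(\mathbb P_g,\mathbb P_{f_\star})\le0.1,\qquad
|g^t(x)-f_\star^t(x)|\ge2c\kappa^{-2}\rho. \tag{E.1}
$$

Indeed, under $\mathbb P_{f_\star}$, a valid ball then contains both iterates with probability at least $1-2\delta-0.1\ge0.7$. This gives (a). No forecast can be at distance less than $c\kappa^{-2}\rho$ from both iterates, so its two failure probabilities sum to at least $0.9$. This gives (b).

**Perturbations that the data cannot detect.** Let $Z=\{K(j\omega):0\le j<t\}$ if $t\le t_*$, and let $Z=K(\mathbb T^d)$ otherwise. In both cases, the $3h$-neighbourhood of $Z$ has volume $O(mh^{2d})$. By mollifying an indicator function, choose a cutoff $\chi$ supported in this neighbourhood, equal to one within distance $h$ of $Z$, and satisfying $\|\chi\|_j\lesssim h^{-j}$ for $j\le s+1$.

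We will take $g=f_\star\circ\Phi$, where $\Phi$ is the time-one flow of a smooth field $V$ such that

$$
\operatorname{supp}V\subset\operatorname{supp}\chi,\qquad
\|V\|_j\lesssim\varepsilon h^{-j}\quad(j\le s),\qquad
\varepsilon\le c_1h^s. \tag{E.2}
$$

Here $c_1$ is a small constant. After rescaling space by $1/h$, the field has $C^s$ norm $O(\varepsilon/h)$. The variational equations of the flow then give

$$
\|\Phi-\mathrm{id}\|_j\lesssim\varepsilon h^{-j}\quad(j\le s),\qquad
\|\Phi-\mathrm{id}-V\|_\ell\lesssim\varepsilon^2h^{-\ell-1}.
$$

By the chain rule, $\|g\|_s\le\|f_\star\|_s+Cc_1\le B$. The difference $u=g-f_\star$ satisfies

$$
\|u\|_j\lesssim\varepsilon h^{-j}\quad(j\le p),\qquad
\|u-Df_\star V\|_\ell\lesssim\varepsilon^2h^{-\ell-1}. \tag{E.3}
$$

The chain rule for relative entropy, Assumption 2 and (2.1) give

$$
\operatorname{KL}(\mathbb P_{f_\star}\|\mathbb P_g)=\frac1{2\sigma^2}\sum_i\mathbb E_{f_\star}|u(X_i)|^2\lesssim n\varepsilon^2mh^{2d}\le c_1^2 .
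$$

For small $c_1$, the first two conditions in (E.1) follow from (E.3) and Pinsker's inequality. It remains to choose $V$ so that the orbits separate.

Let $(\vartheta(z),y(z))=\Psi^{-1}(z)$ near the torus. These coordinates are only $C^p$, so we use the smoothed versions

$$
\tilde\vartheta=P_h\vartheta,\qquad\tilde y=P_hy,\qquad\tilde N=P_h(N\circ\vartheta).
$$

The first is defined through local lifts to $\mathbb R^d$. The result does not depend on the lift, because the kernel integrates to one.

**A symplectic alternative.** By the pigeonhole principle, there is $k$ with $0<|k|\le1/h$ and $\|k\cdot\omega\|_{\mathbb Z}\le h^d$. The second bound in (2.2) gives $(h|k|)^{d-1/2}\ge1/\kappa$, and hence $h|k|\ge\kappa^{-2}$.

Let $a$ be the representative of $k\cdot\omega$ modulo one with $|a|\le h^d$. Put $m'=\min\{t,1/|a|\}$, so that $m'\ge m$. Define $\varepsilon$ and $\varepsilon'=\varepsilon h|k|$ by

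$$
\varepsilon'\,t\,m'=c_1\kappa^{-2}\rho_{\rm sym}. \tag{E.4}
$$

Then $\varepsilon\le c_1\min\{h^s,1/t\}$ and $\varepsilon'\ge\varepsilon h$. For a phase $\gamma$ to be chosen, set

$$
H=\frac{\varepsilon h}{2\pi}\,\chi\,\sin(2\pi k\cdot\tilde\vartheta+\gamma),\qquad V=J^\top\nabla H .
$$

The bounds (E.2) follow from (D.1). The flow is Hamiltonian, so $g\in\mathcal F_{\rm sym}$.

We now compute the functionals (4.1) with reference triple $(f_\star,K,\omega)$. By (2.3),

$$
(Df_\star V)^\perp=E^\top JV(K)=\nabla(H\circ K),
$$

which has mean zero. Near the points $j\omega$ with $j<t$, the function $H\circ K$ agrees with

$$
G=\frac{\varepsilon h}{2\pi}\sin(2\pi k\cdot\tilde\vartheta\circ K+\gamma).
$$

Let $G_0(\theta)=\frac{\varepsilon h}{2\pi}\sin(2\pi k\cdot\theta+\gamma)$. Since $\|\tilde\vartheta-\vartheta\|_j\lesssim h^{p-j}$ for $j\le p$, we have

$$
\|\nabla(G-G_0)\|_\ell\lesssim\varepsilon h^{p-\ell-1}\le\varepsilon'h .
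$$

The remainder in (E.3) is also $O(\varepsilon'h)$ in $C^\ell$. By Lemma A.1(a), the centred sums of both errors along the orbit are $O(\varepsilon'h)$. Therefore, for $j\le t$,

$$
I_j(u)=\varepsilon hk\sum_{i<j}\cos(2\pi ia+\gamma)+O(\varepsilon'h). \tag{E.5}
$$

The increments of $I_j(u)$ are thus $O(\varepsilon')$. So is $u^\parallel(j\omega)$ for $j<t$, because $\chi=1$ near these orbit points. The partial sums of $T(j\omega)-\bar T$ are bounded by Lemma A.1(a). Summation by parts in (4.1) gives

$$
\Theta_t(u)=\varepsilon h\,\bar Tk\,\operatorname{Re}(e^{\mathrm i\gamma}\Gamma)+O(\varepsilon't),\qquad
\Gamma=\sum_{j<t}\sum_{r<j}e^{2\pi\mathrm i ra}. \tag{E.6}
$$

We claim that $|\Gamma|\asymp tm'$ for $t\ge2$. The upper bound follows by bounding each inner sum. If $t|a|\le1/6$, every term has real part at least $1/2$, which gives the lower bound. If $t|a|>1/6$, then, since $|a|$ is small,

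$$
\Big|\sum_{j<t}e^{2\pi\mathrm i ja}\Big|=\frac{|\sin\pi ta|}{|\sin\pi a|}\le0.97\,t .
$$

Now $\Gamma=(\sum_{j<t}e^{2\pi\mathrm i ja}-t)/(e^{2\pi\mathrm i a}-1)$ has modulus at least $ct/|a|$. This proves the claim.

Let $C_0$ be a large constant. If $m\ge C_0$, choose $\gamma$ so that $e^{\mathrm i\gamma}\Gamma=|\Gamma|$. The first term of (E.6) then dominates, since $\bar T$ is invertible. If $m<C_0$, then $m=m'=t<C_0$ for $n\ge C$. In that case take $\gamma=0$, so that (E.5) gives $|I_t(u)|\asymp\varepsilon't$. In both cases,

$$
|\Theta_t(u)|+|I_t(u)|\asymp\varepsilon'tm'.
$$

By (E.4), this quantity is small when $c_1$ is small. Since $\Psi$ is bi-Lipschitz, the point $\Psi(t\omega+\Theta_t(u),I_t(u))$ is at distance at least $c\varepsilon'tm'$ from $f_\star^t(x)=\Psi(t\omega,0)$.

Apply Theorem 4.1 with $\eta=C\varepsilon h^{-p}$. Using $\varepsilon t\le1$, $\varepsilon\le h^s$ and $\varepsilon\le\varepsilon'/h$, we get

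$$
\eta^2t+\eta^3t^2\lesssim\varepsilon^2t\,h^{-3p}\le\varepsilon't\,h^{s-3p-1}.
$$

The exponent is positive by Assumption 1, so this remainder is negligible for $n\ge C$. Equation (E.4) now gives (E.1) for $\mathcal F_{\rm sym}$. When $t\le t_*$, the same map works for the two larger classes, because $\rho_{\rm gen}=\rho_{\rm sym}$.

**An alternative with drift.** Let $t>t_*$, so that $Z$ is the whole torus. Define $\varepsilon$ by $\varepsilon t^2=c_1\rho_{\rm gen}$. Write $n_i$ for the $i$-th column of $\tilde N$, and $\mathbf e_1$ for the first basis vector of $\mathbb R^d$.

If $d=1$, take $V=\varepsilon\chi n_1$. If $d\ge2$, let $V$ be the row-wise divergence of the antisymmetric matrix field

$$
\varepsilon\,\chi\,\tilde y_2\,(n_1n_2^\top-n_2n_1^\top).
$$

In the second case, antisymmetry gives $\operatorname{div}V=0$, so $g\in\mathcal F_{\rm vol}$. On the support of $\chi$ we have $|\tilde y|\lesssim h$ and $D\tilde y\,\tilde N=\mathrm{Id}+O(h)$. In both cases, therefore, (E.2) holds, and within distance $h$ of the torus

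$$
V=\varepsilon N(\vartheta)\mathbf e_1+O(\varepsilon h).
$$

Let $(\theta_j,y_j)$ be the coordinates of $g^j(x)$, with the phase lifted to $\mathbb R^d$. By (B.2), as long as $|y_j|\le ch$,

$$
\begin{aligned}
y_{j+1}&=y_j+\varepsilon\mathbf e_1+O(|y_j|^2+\varepsilon h),\\
\theta_{j+1}&=\theta_j+\omega+T(\theta_j)y_j+O(|y_j|^2+\varepsilon).
\end{aligned}
$$

If $|y_j|\le2j\varepsilon$ and $j\le t$, then $|y_j|^2\le4c_1\varepsilon\le4h^s$. For small $c_1$ and $h$, induction therefore shows that these recursions hold up to time $t$, and that

$$
y_j=j\varepsilon\mathbf e_1+O\big(j\varepsilon(c_1+h)\big).
$$

By Lemma A.1(a), $T-\bar T=Q(\cdot+\omega)-Q$ for some $Q$ with $\|Q\|_1\lesssim1$. Hence

$$
\sum_{j<t}(T(\theta_j)-\bar T)y_j=\sum_{j<t}\big(Q(\theta_{j+1})-Q(\theta_j)\big)y_j+O(t\varepsilon)=O(t\varepsilon),
$$

where the last step is summation by parts. Summing the phase recursion yields

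$$
\theta_t-t\omega=\frac{t(t-1)}2\,\varepsilon\,\bar T\mathbf e_1+O\big(\varepsilon t^2(c_1+h+1/t)\big).
$$

For small $c_1$ and $n\ge C$, the right-hand side has norm of order $c_1\rho_{\rm gen}$, and this norm is less than $1/4$. Since $\Psi$ is bi-Lipschitz, $|g^t(x)-f_\star^t(x)|\gtrsim c_1\rho_{\rm gen}$. This proves (E.1) in the remaining cases. ∎
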